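\documentclass[12pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,float}
\usepackage[authoryear]{natbib}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\expit}{expit}

\begin{document}

\title{Estimating the Marginal Likelihood for Hierarchical Models at Subquadratic Cost via Pooled Importance Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The importance sampling squared (IS$^2$) estimator of the marginal likelihood is unbiased and asymptotically normal, and it has a consistent standard error. With $S$ subjects, however, it needs order $S^2$ evaluations of subject-level densities to keep its relative variance bounded. Recycling particles across subjects saves simulations but not evaluations. We construct a nonnegative estimator that contains IS$^2$ as a special case, keeps these three properties, and can be far cheaper. A few subjects, chosen as the algorithm runs, are evaluated on a shared pool of particles, and they determine short random quadrature rules for the others. For a correctly specified model with bounded normalized weights, the cost is of order $S\{\log S+\log\det(I+G)\}$, where $G$ is a scaled covariance matrix of the subjects' weights. The cost of IS$^2$ is of order $S\operatorname{tr}G$. The bound uses neither smoothness in the random effects nor their dimension. Lower bounds valid for all algorithms show that its dependence on $S$ is minimax optimal up to one logarithm, and up to a constant under polynomial decay of approximation widths. For mixed logit models, and for Gaussian measurement models with any bounded mean function, the total running time is $S$ times a power of $\log S$.
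\end{abstract}

\section{Introduction}

Do people differ in what they value, or only in how consistently they choose? Which component of a decision process responds to a treatment? Such questions are answered by comparing hierarchical models, in which each subject has random effects drawn from a population distribution. The Bayesian comparison rests on the marginal likelihood of each model. As studies grow from dozens of subjects to many thousands, the way its computation scales with the number of subjects $S$ becomes decisive.

\citet{Tran2019}, building on \citet{Tran2013}, estimate the marginal likelihood by importance sampling squared (IS$^2$). They draw the group-level parameters from a proposal and replace the likelihood at each draw by an unbiased estimate. Their main result, Theorem~1, says that the estimator is unbiased, strongly consistent and asymptotically normal, and that its variance can be estimated consistently. The theorem does not bound that variance, which grows exponentially in $S$ when the number of particles is fixed. To control it, each of the $S$ subjects needs order $S$ particles.

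This article strengthens that theorem. We introduce a family of estimators, called pooled IS$^2$, that includes the original one and shares all its guarantees. We then prove three further properties. a) The variance has a finite-sample bound of the same form as the formula that Tran et al.\ derive from an idealized Gaussian assumption. b) For correctly specified models the cost is subquadratic, and for several standard models it is nearly linear. c) In a minimax sense no algorithm, biased or not, improves the dependence on $S$ by more than a logarithm. The saving arises because the likelihood function of a new subject is usually close to a linear combination of those of a few other subjects. The algorithm discovers this from density evaluations alone.

Section~\ref{sec:model} sets out the model and reviews earlier work. Section~\ref{sec:method} describes the method and states the main theorems. Section~\ref{sec:apps} applies them to two classes of models, and Section~\ref{sec:disc} discusses their limits. There are four appendices. Section~\ref{app:rules} deals with the quadrature rules, Section~\ref{app:effect} with the effect of pooling on the likelihood estimator, and Section~\ref{app:details} with the two applications. The proofs are collected in Section~\ref{app:proofs}.

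\section{Marginal Likelihood Estimation with Many Subjects}\label{sec:model}

Subject $j$ has data $y_j$ and random effects $\alpha_j\sim p(\alpha|\theta)$. Subjects are independent given the group-level parameter $\theta$. With $y=(y_1,\dots,y_S)$,
\[
L_j:=p(y_j|\theta)=\int p(y_j|\alpha,\theta)p(\alpha|\theta)\,d\alpha,\qquad
p(y|\theta)=\prod_{j=1}^S L_j ,
\]
and the marginal likelihood is $p(y)=\int p(y|\theta)p(\theta)\,d\theta$. We assume $0<L_j<\infty$ and $p(y)<\infty$. Let $\pi$ be the posterior density of $\theta$, let $g$ be a proposal density that is positive wherever $\pi$ is, and put $v=\int\pi^2/g-1$.

For each $\theta$ we have a distribution $\mu$ and square integrable weight functions $w_j\ge0$ with $\E\,w_j(u)=L_j$ for $u\sim\mu$. A draw from $\mu$ is a \emph{particle}. The \emph{natural sampler} has $\mu=p(\alpha|\theta)$ and $w_j(\alpha)=p(y_j|\alpha,\theta)$. Subject-specific proposals are covered by taking $u$ to be the random numbers that drive them. The \emph{cost} of an algorithm is its expected number of weight evaluations. Norms and inner products of functions are those of $L^2(\mu)$, all spaces are standard Borel, and $C,c$ are positive absolute constants whose values may change.

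The IS$^2$ method estimates each $L_j$ by an average over $N$ particles of its own and multiplies the averages. Writing $\gamma_j^2=\V(w_j)/L_j^2$, the relative second moment of the product is
\begin{equation}\label{eq:old}
\prod_{j=1}^S\bigl(1+\gamma_j^2/N\bigr).
\end{equation}
When the $\gamma_j$ are of order one, this is bounded only if $N$ is at least of order $S$. The cost $SN$ is then quadratic.

Several later methods are relevant. Product-form estimators \citep{Kuntz2022} can reuse particles across values of $\theta$, but still integrate each subject separately. The correlated pseudo-marginal method \citep{Deligiannidis2018} makes likelihood \emph{ratios} cheaper, which helps MCMC but does not control the likelihood estimate itself. Scrambled nets \citep{Owen1997} and higher-order stratification \citep{Chopin2024} reduce the variance for each subject. Their rates depend on smoothness in $\alpha$ and on its dimension. Over bounded measurable integrands, no method has worst-case mean squared error of smaller order than $1/N$ \citep[see][]{Novak1988}.

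The closest work is \citet{Lee2019}, who adapt a permanent estimator of \citet{Kuznetsov1996}. All subjects share one pool of particles, and one particle is deleted after each subject so that the product stays unbiased. For a correctly specified model, a pool of order $S$ suffices. A related benefit of common draws appears in simulated maximum likelihood \citep{Lee1992}. However, every subject is evaluated on the whole remaining pool. As Lee et al.\ point out, the number of evaluations is therefore still of order $S^2$. We keep their deletion step and avoid almost all of these evaluations.

Our other ingredients also have precedents. Low rank is used for variance reduction by \citet{Boyaval2010} and for thinning by \citet{Carrell2025}. In matrix completion, \citet{Krishnamurthy2013} test each column on a few entries and read it in full if it appears to be new. Their guarantees assume incoherence of the column space, which we do not. Our quadrature rules come from balanced sampling \citep{Deville2004}, sub-isotropic rounding \citep{Bansal2019} and recombination \citep{Litterer2012}. The contribution here is an exactly unbiased estimator built from these parts, moment bounds for its $S$ adaptively dependent factors, and matching lower bounds.

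\section{Estimating the Marginal Likelihood by Pooled IS$^2$}\label{sec:method}

We need a way to replace a pool of particles $(u_i)_{i\in I}$ by a short weighted subset. For a probability vector $q$ on $I$, write $q(h)=\sum_{i\in I}q_ih(u_i)$. Fix functions $h_k$, $k\in A$, and a number $\nu\ge1$. A \emph{balanced rule of precision $\nu$} is the last value $q$ of a martingale $q^{(0)},q^{(1)},\dots$ of probability vectors, with filtration $(\mathcal G_s)$. The martingale starts at the uniform vector, stops after finitely many steps, and satisfies
\begin{equation}\label{eq:bal}
q^{(s)}(h_k)=q^{(0)}(h_k),\qquad
\|q^{(s+1)}-q^{(s)}\|_1\le\frac1\nu,\qquad
\V\{q(h)\mid\mathcal G_s\}\le\frac{q^{(s)}(h^2)}{\nu}
\end{equation}
for all $s$, all $k\in A$ and all functions $h$. Such a rule is unbiased for every pool average, and exact for constants and the $h_k$. Lemma~\ref{lem:rules}(i) gives one with at most $3\nu+2|A|+2$ nonzero weights. We use it unless stated otherwise.

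The method has positive integer tuning constants $N$, $n$ and $P\ge S$, and caps $B_1,\dots,B_S\ge0$. All may depend on $\theta$ and $y$. Let $f_j=\min(w_j,B_j)$ be the capped weight. Algorithm~\ref{alg} estimates the excess $w_j-f_j$ from particles private to subject $j$, and the capped part from a shared pool. The subjects in the set $A$ are the \emph{reference subjects}.

\begin{algorithm}[h]
\caption{Pooled estimator of the likelihood at a given $\theta$}\label{alg}
\begin{enumerate}
\item For each $j$, let $t_j$ be the average of $w_j-f_j$ over $N$ new particles. Put $h_j=f_j+t_j$ and $b_j=B_j+t_j$. If some $b_j$ is zero, return $0$.
\item Draw a pool $u_1,\dots,u_P$ independently from $\mu$. Set $I=\{1,\dots,P\}$ and $A=\emptyset$.
\item For $j=1,\dots,S$:
\begin{enumerate}
\item Draw new particles until the sum of their values of $h_j$ reaches $nb_j$. Let $n_j$ be the number drawn.
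\item Draw three independent rules $q,q',q''$ on $I$, each of precision $n_j$ and balanced for $(h_k)_{k\in A}$. Compute $a_j=q(h_j)$, $q'(h_j)$ and $q''(h_j)$.
\item Let $\zeta_j=n_j^2\{q'(h_j)-q''(h_j)\}^2/(nb_j^2)$. With probability $\min(1,\zeta_j)$, add $j$ to $A$ and evaluate $h_j$ on the whole pool.
\item Delete one index from $I$, choosing $i$ with probability $q_ih_j(u_i)/a_j$, or uniformly if $a_j=0$.
\end{enumerate}
\item Return $\wh p(y|\theta)=\prod_{j=1}^S a_j$.
\end{enumerate}
\end{algorithm}

Step 3(a) is the stopping rule of \citet{Dagum2000} and finds the scale of $h_j$. In step 3(c), a disagreement between two rules indicates that the reference subjects do not yet explain subject $j$. If all caps are zero, then $a_j=t_j$ and we recover the likelihood estimator of Tran et al.

As in IS$^2$, draw $\theta_1,\dots,\theta_M$ independently from $g$, run Algorithm~\ref{alg} independently at each, and set
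\[
W_i=\frac{\wh p(y|\theta_i)p(\theta_i)}{g(\theta_i)},\qquad
\wh p(y)=\frac1M\sum_{i=1}^MW_i,\qquad
\wh\sigma_W^2=\frac1M\sum_{i=1}^M\{W_i-\wh p(y)\}^2 .
\]

To describe the performance, let $L_j^\circ=\E f_j$ and $z_j=(f_j-L_j^\circ)/(B_jL_j^\circ)^{1/2}$, so that $\|z_j\|\le1$. Let $G$ be the $S\times S$ matrix with entries $\langle z_j,z_k\rangle$. If $B_j=0$, take $z_j=0$ and $B_j/L_j^\circ=1$. Define
\begin{align*}
\tau&=\sum_{j=1}^S\frac{\V(w_j-f_j)}{L_j^2}, &
\Lambda&=\sum_{j=1}^S\frac{B_j}{L_j^\circ},\\
D&=\max_{k\le S}\V\Bigl(\sum_{j\le k}\frac{f_j(u)}{L_j}\Bigr), &
\ell&=\log(3\Lambda)+\log\det(I+G).
\end{align*}
Here $\tau$ measures what lies above the caps, and $\Lambda\ge S$ measures their height. The quantity $D$ measures how the subjects' errors accumulate on a common particle. Finally, $\ell$ is an effective number of different subjects.

\begin{theorem}\label{thm:main}
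(i) For any tuning constants and caps, $\wh p(y)\ge0$, $\E\,\wh p(y)=p(y)$, and $\wh p(y)\to p(y)$ almost surely as $M\to\infty$. If $\sigma_W^2=\V(W_1)$ is finite, then $\sqrt M\{\wh p(y)-p(y)\}\overset{d}{\to}\mathcal N(0,\sigma_W^2)$ and $\wh\sigma_W^2\to\sigma_W^2$ almost surely.

(ii) There is an absolute constant $C_0$ with the following property. Let $0<\sigma^2\le1$, and suppose that for every $\theta$
\begin{equation}\label{eq:tune}
N\ge2\tau/\sigma^2,\qquad P\ge C_0(\Lambda+D)/\sigma^2,\qquad n\ge C_0\ell/\sigma^2 .
\end{equation}
Then $\E\,\wh p(y|\theta)^2\le e^{\sigma^2}p(y|\theta)^2$ for every $\theta$, and
\begin{equation}\label{eq:var}
\sigma_W^2/p(y)^2\le e^{\sigma^2}(1+v)-1 .
\end{equation}
The cost at $\theta$ is at most $SN+C(n\Lambda+P\ell)$. For the smallest values allowed by \eqref{eq:tune}, it is at most
\begin{equation}\label{eq:cost}
C\{S\tau+(\Lambda+D)\ell\}/\sigma^2 .
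\end{equation}

(iii) If \eqref{eq:tune} holds, $w_j\le B_j$ for all $j$ and $\theta$, and $0<v<\infty$, then for all $M$ and $S$
\[
\sup_x\Bigl|\Pr\Bigl(\frac{\sqrt M\{\wh p(y)-p(y)\}}{\wh\sigma_W}\le x\Bigr)-\Phi(x)\Bigr|
\le\frac{C}{v^{3/2}\sqrt M}\int\frac{\pi^3}{g^2},
\]
where the ratio is read as zero if $\wh\sigma_W=0$.
\end{theorem}

With zero caps, part (i) is Theorem~1 of Tran et al., and the leading term of \eqref{eq:cost} is their cost $S\sum_j\gamma_j^2/\sigma^2$. They obtain the right side of \eqref{eq:var} by assuming an exactly Gaussian log-likelihood error. Like their rule for choosing $N$, condition \eqref{eq:tune} involves unknown quantities. Any upper bounds may be used, and a poor choice never creates bias.

At the other extreme, suppose that $w_j\le B_j$ and $B_j/L_j=K$ for all $j$. Then $\tau=0$, and the cost of IS$^2$ is proportional to $S\sum_j\gamma_j^2=\Lambda\operatorname{tr}G$. The term $\Lambda\ell$ in \eqref{eq:cost} replaces this trace by a log-determinant. The remaining term $D$ can be of order $S^2$. But under the model, the natural sampler satisfies $\E_{y_j}\{w_j(\alpha)/L_j\}=1$ for almost every $\alpha$, so the subjects' errors tend to cancel. This gives the next result.

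\begin{theorem}\label{thm:spec}
Use the natural sampler.

(i) Suppose that $w_j\le B_j=B_j(y_j,\theta)$ and that $\bar\Lambda=\sum_j\int B_j(y_j,\theta)\,dy_j$ is finite. For all $\theta$ and $y$, take $N=1$, $P\ge C_0(\Lambda+\bar\Lambda)$ and $n\ge C_0\ell$. For any data, the cost at $\theta$ is at most $C(n\Lambda+P\ell)$, which is at most $C(\Lambda+\bar\Lambda)\ell$ for the smallest such $P$ and $n$. If $(\theta,y)$ is generated by the prior and the model, then for every $\kappa\ge1$
\begin{equation}\label{eq:l1}
\E\Bigl|\frac{\wh p(y)}{p(y)}-1\Bigr|\le\sqrt{\frac{2\kappa}{M}}+2\Pr\{\pi(\theta)>\kappa g(\theta)\}.
\end{equation}

(ii) Fix $\theta$, and let the $y_j$ be independent draws from one density $p(\cdot|\theta)$. Allow unbounded weights, and assume only that $\E\gamma_1^2<\infty$. Take $B_j=\sqrt S\,\bar p(y_j)$, where $\bar p\ge p(\cdot|\theta)$ is any integrable function. Then $S\tau+(\Lambda+D)\ell=o_P(S^2)$ at this $\theta$ as $S\to\infty$.
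\end{theorem}

Part (i) suffices for model choice when one of the candidates generated the data, even though the others are wrong. Let $P_k$ be the posterior probability of model $k$, and let $\wh P_k$ be its estimate computed from the $\wh p_k(y)$. Normalizing a nonnegative vector at most doubles its $\ell_1$ distance from a probability vector, so
\[
\tfrac12\sum_k|\wh P_k-P_k|\le\sum_kP_k\,|\wh p_k(y)/p_k(y)-1| .
\]
When the model index is drawn from its prior, the expectation of the right side is the prior average of the left sides of \eqref{eq:l1}, each taken under its own model.

We now turn to optimality. Let $\rho:\{1,2,\dots\}\to[0,1]$ be nonincreasing. Define $\mathcal M(\rho)$ as the class of models with known $\theta$, identically distributed subjects and the natural sampler that satisfy two conditions. First, known caps satisfy $w_j\le B_j\le3L_j$. Second, for each $r$ there is a subspace $\cH_r$ of dimension at most $r$ such that $\dist^2(z_j,\cH_r)\le\rho(r)$ for every value of $y_j$. These subspaces are not known to the algorithm. Put
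\[
r_S=\min\{r\ge1:S\rho(r)\le r\}.
\]
In the lower bounds, an algorithm may be biased and may evaluate $p(y'|\alpha,\theta)$ at any adaptively chosen pairs $(y',\alpha)$.

\begin{theorem}\label{thm:opt}
(i) Let $0<\varepsilon\le1$. For data from any model in $\mathcal M(\rho)$, pooled IS$^2$ attains $\E|\wh p(y)/p(y)-1|\le\varepsilon$ at cost at most $CSr_S\log(3S)/\varepsilon^2$. Its tuning constants depend only on $\rho$, $S$ and $\varepsilon$. If $\rho(r)=r^{1-\beta}$ with $\beta>1$, the cost is at most $C_\beta S^{1+1/\beta}/\varepsilon^2$.

(ii) There is an absolute constant $\varepsilon_0>0$ such that any algorithm with cost at most $Sr_S/8$ throughout $\mathcal M(\rho)$ has $\E|\wh p(y)/p(y)-1|\ge\varepsilon_0$ for some model in the class. Hence, for $\rho(r)=r^{1-\beta}$ and fixed $\varepsilon<\varepsilon_0$, the minimax cost has exact order $S^{1+1/\beta}$.

(iii) Let $r,m$ be positive integers with $16\le rm\le S$. Consider all models and fixed data sets with known $\theta$, $\tau=0$, $\Lambda\le3S$, $\operatorname{rank}G\le r$ and $D\le rm^2$. Any algorithm with $\E|\wh p(y)/p(y)-1|\le1/8$ on all of them has cost at least $cr^2m^2$ on one of them.
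\end{theorem}

When $rm^2\ge S$, the bound \eqref{eq:cost} on the class in (iii) is $Cr^2m^2\log(3S)/\sigma^2$. Thus the term $D\ell$ is also necessary up to a logarithm. The case $r=1$, $m=S$ shows that no method is subquadratic for arbitrary data.

\section{Applying the Pooled IS$^2$ Method to Two Models}\label{sec:apps}

Both applications use the natural sampler, tuned as in Theorem~\ref{thm:spec}(i). Section~\ref{app:details} derives the bounds on $\Lambda$, $\bar\Lambda$ and $\ell$.

\subsection{Individual differences in discrete choice}

\subsubsection{Behavioural model}
Each subject makes $T$ binary choices, coded $y_{ij}=\pm1$. The covariates $X_{ij}\in\mathbb R^d$ satisfy $|X_{ij}|\le1$ and may differ between subjects. With $\expit(z)=1/(1+e^{-z})$,
\[
w_j(\alpha)=\prod_{i=1}^T\expit(y_{ij}X_{ij}'\alpha).
\]
In the mixed logit model $\alpha$ is Gaussian. In the generalized multinomial logit (GMNL) model used by Tran et al., Gaussian components of $\alpha$ are multiplied by a lognormal scale. We take $B_j=1$.

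\subsubsection{Results}
Both $\Lambda$ and $\bar\Lambda$ are $O(S)$. The cost per draw of $\theta$ is $O(S\log^{1+3d/2}S)$ for the mixed logit model and $S\exp\{O(\sqrt{\log S})\}$ for the GMNL model. These bounds hold for all responses and covariates. Their constants depend on $T$ and $d$, and are uniform over compact sets of $\theta$.

\subsection{Noisy measurements of a simulated process}

\subsubsection{Behavioural model}
Let $y_j=\eta(\alpha_j,\theta)+e_j$, where $e_j\sim\mathcal N(0,I_T)$ and $|\eta|\le b$. The mean function $\eta$ is only assumed measurable, and $\alpha_j$ may have any dimension. For example, $\alpha_j$ may be the whole path of an evidence accumulation process, and $\eta$ a bounded discontinuous summary of it. With $\phi$ the $\mathcal N(0,I_T)$ density, we take $B_j=\phi(y_j)e^{b|y_j|}$.

\subsubsection{Results}
Suppose that $\sum_je^{6b|y_j|}=O(S)$, which holds in probability for data from any model of this form. The cost per draw is then $O(S\log^{T+1}S)$, uniformly in $\theta$, in $\eta$ and in the distribution of the random effects.

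The saving in these applications is not offset by other computation. With the rules of Lemma~\ref{lem:rules}(ii), Proposition~\ref{prop:core} bounds all the arithmetic as well. The expected running time per draw is $S$ times a power of $\log S$ for the mixed logit and measurement models, and $S^{1+o(1)}$ for the GMNL model.

\section{General Discussion and Future Work}\label{sec:disc}

The quadratic cost of IS$^2$ comes from treating the subjects as unrelated integration problems. Pooling removes it for correctly specified models while keeping unbiasedness, independent replicates and simple standard errors. The likelihood estimator is nonnegative, so it can also be used in pseudo-marginal MCMC.

The results concern scaling in $S$. We have not optimized the constants or run numerical experiments, and we would not expect a gain with a few dozen subjects. The cancellation in Theorem~\ref{thm:spec} is proved only for the natural sampler, for which $B_j/L_j$ can be large when each subject contributes many trials. Optimality is proved at fixed accuracy, and the best joint dependence on $S$ and $\varepsilon$ is not determined here. The exact order $S^{1+1/\beta}$ counts evaluations, and uses rules that require semidefinite programming. The faster rules lose powers of $\ell$ and $\log P$. Closing that gap and choosing $P$ and $n$ automatically are natural next steps.

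\newpage
\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{A\arabic{section}}
\renewcommand{\theequation}{A\arabic{equation}}
\renewcommand{\thelemma}{A\arabic{lemma}}
\renewcommand{\theproposition}{A\arabic{proposition}}
\section*{Appendix}

\section{Constructing the Balanced Rules}\label{app:rules}

Part (i) of the first lemma is the rounding of \citet{Bansal2019} in the form we need. Part (ii) runs the cube method of \citet{Deville2004} down a tree, in the manner of \citet{Litterer2012}.

\begin{lemma}\label{lem:rules}
Let $r=|A|$.

(i) There is a balanced rule of precision $\nu$ with at most $3\nu+2r+2$ nonzero weights.

(ii) Suppose that the elements of $I$ are leaves of a binary tree of depth $d_P\ge1$, and that each node stores the sums of $1$ and of the $h_k$ over its leaves in $I$. Then a balanced rule of precision $\nu$ with at most $2(r+2)d_P\nu$ nonzero weights can be drawn in $O\{\nu(r+2)^4d_P^2\}$ arithmetic operations.
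\end{lemma}

The next lemma bounds higher moments in terms of the actual variance, however small it is. This is why two extra rules are enough for the test in step 3(c).

\begin{lemma}\label{lem:mom}
Let $q$ be a balanced rule of precision $\nu$, and let $0\le x\le K$. Put $\delta=K/\nu$, $X=q(x)$, $\bar x=q^{(0)}(x)$ and $V=\V(X)$. Then $V\le\delta\bar x$ and
\[
\E|X-\bar x|^k\le C\{\delta(\bar x+\delta)\}^{k/2-1}V,\qquad k=4,5,6 .
\]
\end{lemma}

\section{The Effect on the Likelihood Estimator of Pooling}\label{app:effect}

Fix $\theta$ and condition on $t=(t_1,\dots,t_S)$, assuming that step 1 does not return zero. Put
\[
x_j=\frac{h_j}{L_j^\circ+t_j},\quad K_j=\frac{b_j}{L_j^\circ+t_j},\quad
\varphi_j=x_j-1,\quad D_t=\max_{k\le S}\Bigl\|\sum_{j\le k}\varphi_j\Bigr\|^2 .
\]
Then $x_j$ has mean one, $0\le x_j\le K_j$, $\|\varphi_j\|^2\le K_j$ and $1\le K_j\le B_j/L_j^\circ$. Also, $\varphi_j/\sqrt{K_j}$ equals $z_j$ times a number in $[0,1]$.

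Let $\F_j$ be generated by the pool and all draws for subjects $1,\dots,j$. Just before subject $j$, the index set $I_j$ has $P_j=P-j+1$ elements. Let $\bar x_j$ be the average of $x_j(u_i)$ over $I_j$, and put
\[
X_j=\frac{a_j}{L_j^\circ+t_j},\qquad R=\prod_jX_j,\qquad
\bar R=\prod_j\bar x_j,\qquad Z=\sum_j(\bar x_j-1).
\]
Call subject $j$ \emph{regular} if $\omega_j=nK_j/n_j$ lies in $[1/2,2]$. Let $A^\circ$ be the final set of regular reference subjects, and let $p_j=\Pr(j\in A^\circ\mid\F_{j-1})$. If $X_j',X_j''$ are the analogues of $X_j$ for $q',q''$, then
\begin{equation}\label{eq:zeta}
\zeta_j=n(X_j'-X_j'')^2/\omega_j^2 .
\end{equation}

We also use a tilted law, with expectation $\wt\E$ and density $\prod_j(X_j/\bar x_j)$. A factor is read as one when $\bar x_j=0$, in which case $X_j=0$. The $j$th factor has conditional mean one given $\F_{j-1}$, $n_j$, $q'$, $q''$ and the decision in step 3(c). Hence tilting changes neither the law of the pool nor the conditional probabilities $p_j$. Moreover,
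\begin{equation}\label{eq:tilt}
\E(R\Psi)=\wt\E(\bar R\Psi)\quad\text{for every random variable }\Psi\ge0 .
\end{equation}

The following lemmas control the error of the pool, the number of reference subjects, and the error of the short rules.

\begin{lemma}\label{lem:pool}
$\E R=1$. If $P\ge22\Lambda$, then $\E(Re^{11Z})\le\exp\{C(\Lambda+D_t)/P\}$.
\end{lemma}

\begin{lemma}\label{lem:count}
The count $n_j$ is independent of $\F_{j-1}$ and has mean at most $2nK_j$. Subject $j$ is irregular with probability at most $3e^{-n/6}$. If $P\ge2S$, then under both the original and the tilted law
\[
\E\,e^{|A^\circ|}\le e^{22\ell},\qquad \E\exp\Bigl(\tfrac14\sum_jp_j\Bigr)\le e^{11\ell}.
\]
\end{lemma}

\begin{lemma}\label{lem:step}
There are absolute constants $C_1,C_2$ such that, if $n\ge C_1\log(3\Lambda)$,
\[
\wt\E\bigl\{X_j^4e^{-4(\bar x_j-1)}\bigm|\F_{j-1}\bigr\}\le1+\frac{C_2p_j}{n}+\frac1{nS}.
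\]
\end{lemma}

\begin{proposition}\label{prop:core}
If $P\ge22\Lambda$ and $n\ge C_1\log(3\Lambda)$, with $C_1$ large enough, then for any balanced rules
\[
\E R^2\le\E R^3\le\exp\Bigl\{C\Bigl(\frac{\Lambda+D_t}{P}+\frac\ell n\Bigr)\Bigr\}.
\]
With the rules of Lemma~\ref{lem:rules}(i), steps 2 and 3 cost at most $C(n\Lambda+P\ell)$. With those of Lemma~\ref{lem:rules}(ii), their expected total number of draws, evaluations and arithmetic operations is at most $C(n\Lambda\ell^4\log^2P+P\ell)$.
\end{proposition}

\subsection{Some technical results}

We use two standard inequalities. The first is the usual bound on a log-determinant, familiar from the information gain of \citet{Srinivas2010}. The second follows by symmetrization, as in \citet{Panchenko2003}.

\begin{lemma}\label{lem:width}
Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $G$, and let $\cH$ be a subspace of dimension at most $r$. Then $\sum_{i>r}\lambda_i\le\sum_j\dist^2(z_j,\cH)$, and
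\[
\log\det(I+G)\le r\log(1+S)+\sum_j\dist^2(z_j,\cH).
\]
\end{lemma}

\begin{lemma}\label{lem:max}
Let $\xi_1,\dots,\xi_S$ be independent, centred, square integrable elements of a separable Hilbert space. Put $D'=\max_k\|\sum_{j\le k}\xi_j\|^2$ and $\Gamma=\sum_j(\|\xi_j\|^2+\E\|\xi_j\|^2)$. Then $\E\exp\{D'/(4\Gamma)\}\le3$, where $0/0=0$.
\end{lemma}

\section{Details for the Two Applications}\label{app:details}

Throughout this section, $S\ge2$ and $k=\lceil\log_2S\rceil$.

\subsection{Individual differences in discrete choice}
We have $L_j\ge c_\theta:=\E\{\expit(-|\alpha|)^T\}>0$. Hence $\Lambda\le S/c_\theta$, while $\bar\Lambda=2^TS$. Choose $R_S\ge1$ with $\Pr(|\alpha|>R_S)\le1/S$. Divide the ball of radius $R_S$ into $O(R_S^d)$ cells of diameter at most $1/2$, and fix a point in each.

Let $\alpha$ lie in the cell of $\alpha_0$. Since $|\expit z|\le1$ when $|\operatorname{Im}z|\le\pi/2$, the function $s\mapsto w_j\{\alpha_0+s(\alpha-\alpha_0)\}$ is analytic and bounded by one on the complex disc $|s|\le2$. By Cauchy's estimates, its Taylor polynomial of degree $k$ has error at most $2^{-k}$ at $s=1$.

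Let $\cH$ be spanned by the constants and the polynomials of degree at most $k$ restricted to each cell. Then $\dim\cH=O(R_S^dk^d)$ and $\dist^2(z_j,\cH)\le(4^{-k}+1/S)/c_\theta$. Lemma~\ref{lem:width} gives $\ell=O(R_S^d\log^{d+1}S)$. Gaussian tail bounds allow $R_S=O(\sqrt{\log S})$ for the mixed logit model and $R_S=\exp\{O(\sqrt{\log S})\}$ for the GMNL model.

\subsection{Noisy measurements of a simulated process}
Here $w_j=\phi(y_j)\exp(y_j'\eta-|\eta|^2/2)\le B_j$ and $L_j\ge\phi(y_j)\exp(-b|y_j|-b^2/2)$. Therefore $\Lambda\le\sum_j\exp(2b|y_j|+b^2/2)=O(S)$ and $\bar\Lambda=O(S)$.

Let $\cH$ be spanned by $1$ and the products of $e^{-|\eta|^2/2}$ with the monomials in $\eta$ of degree less than $k$. Its dimension is at most $1+k^T$. The corresponding Taylor remainder of $e^{y_j'\eta}$ is at most $e^{b|y_j|}(b|y_j|)^k/k!\le2^{-k}e^{3b|y_j|}$. Hence $\dist^2(z_j,\cH)\le4^{-k}\exp(6b|y_j|+b^2/2)$, and Lemma~\ref{lem:width} gives $\ell=O(\log^{T+1}S)$.

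\section{Proofs}\label{app:proofs}

We first deduce the theorems from the results of Section~\ref{app:effect}, and then prove the supporting results.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\theta$ and put $Y_j=(L_j^\circ+t_j)/L_j$. These variables are independent with mean one, and their variances $s_j$ sum to $\tau/N$. If some $Y_j$ is zero, so is $\wh p(y|\theta)$. Otherwise $\wh p(y|\theta)/p(y|\theta)=R\prod_jY_j$. Lemma~\ref{lem:pool} therefore gives $\E\,\wh p(y|\theta)=p(y|\theta)$. The $W_i$ are thus independent and identically distributed with mean $p(y)$. The strong law and the central limit theorem give (i).

For (ii), let $\E^*$ refer to the law of $t$ reweighted by the density $\prod_jY_j^2/(1+s_j)$. The $t_j$ remain independent under this law. By Proposition~\ref{prop:core},
\begin{equation}\label{eq:red}
\frac{\E\,\wh p(y|\theta)^2}{p(y|\theta)^2}\le e^{\tau/N}\,\E^*\exp\Bigl\{C\Bigl(\frac{\Lambda+D_t}{P}+\frac\ell n\Bigr)\Bigr\}.
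\end{equation}
Put $\psi_j=(f_j-L_j^\circ)/L_j$, so that $D=\max_k\|\sum_{j\le k}\psi_j\|^2$ and $\varphi_j=\psi_j/Y_j$. Then $\psi_j=(1+s_j)\E^*\varphi_j$. Since $\|\E^*\varphi_j\|\le\sqrt\Lambda$ and $\sum_js_j\le1$, every partial sum of the $\E^*\varphi_j$ has norm at most $\sqrt D+\sqrt\Lambda$.

Apply Lemma~\ref{lem:max} to $\xi_j=\varphi_j-\E^*\varphi_j$. We have $\Gamma\le8\Lambda$ and $D_t\le3(D+\Lambda+D')$. If $P\ge96C\Lambda$, Jensen's inequality gives $\E^*\exp(3CD'/P)\le3^{96C\Lambda/P}$. For $C_0$ large enough, each of the two factors in \eqref{eq:red} is therefore at most $e^{\sigma^2/2}$. Multiplying by $\pi^2/g$ and integrating proves \eqref{eq:var}. Step 1 costs $SN$, and Proposition~\ref{prop:core} bounds the cost of the other steps. Finally, \eqref{eq:cost} follows because $S\le\Lambda$ and $\ell\ge1$.

In (iii), $t=0$ and $D_t=D$, so $\E R^3\le e$ for large $C_0$. Hence $\E|W_1/p(y)-1|^3\le(1+e)\int\pi^3/g^2$. Also $\sigma_W^2/p(y)^2\ge v$. By \citet{Bentkus1996}, the Kolmogorov distance between $\Phi$ and the law of Student's statistic for $M$ independent copies of $W_1$ is at most $C\,\E|W_1-\E W_1|^3/(\sigma_W^3\sqrt M)$. This proves (iii).
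\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spec}]
(i) The cost bound in Proposition~\ref{prop:core} does not involve $D$. Here $t=0$. Given $\theta$, the functions $\varphi_j=w_j/L_j-1$ are independent centred elements of $L^2(\mu)$, with $\Gamma\le\Lambda+\bar\Lambda$. Let $m_2(\theta,y)=\E(R^2\mid\theta,y)$. Proposition~\ref{prop:core}, Lemma~\ref{lem:max} and Jensen's inequality give
\[
\E\{m_2(\theta,y)\mid\theta\}\le e^{2C/C_0}3^{4C/C_0}\le2
\]
for large $C_0$. By Bayes' rule, $\E\int\pi(\theta)m_2(\theta,y)\,d\theta\le2$.

Split each $W_i/p(y)$ into two parts according to whether $\pi(\theta_i)\le\kappa g(\theta_i)$. Given $y$, the average of the first parts has variance at most $(\kappa/M)\int\pi m_2$. The average of the second parts is nonnegative with mean $\int_{\pi>\kappa g}\pi$, so its mean absolute deviation is at most twice this. Averaging over $y$ proves \eqref{eq:l1}.

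(ii) Put $x_j=w_j/L_j$, $\chi_j=\|x_j\|^2$ and $e_j=(w_j-f_j)/L_j$. Then $\E\chi_1<\infty$. Since $B_j/L_j\ge\sqrt S$, we have $0\le e_j\le x_j1\{x_j>\sqrt S\}$. Thus $\epsilon_S:=\E\|e_1\|^2\to0$, and $\E\tau\le S\epsilon_S=o(S)$.

Where $w_j>0$, we have $w_j^2/f_j\le w_j+w_j^2/B_j$. The Cauchy--Schwarz inequality gives $L_j^2\le L_j^\circ(L_j+\chi_jL_j^2/B_j)$, that is,
\begin{equation}\label{eq:cap}
B_j/L_j^\circ\le B_j/L_j+\chi_j .
\end{equation}
As $\E(B_j/L_j)\le\sqrt S\int\bar p$, it follows that $\E\Lambda=O(S^{3/2})$.

Let $\bar e(\alpha)=\E e_1(\alpha)$. Since $\E x_1(\alpha)=1$, the Markov and Cauchy--Schwarz inequalities give $\bar e(\alpha)^2\le S^{-1/2}\E e_1(\alpha)^2$. The functions $f_j/L_j-1+\bar e$ are independent and centred, with mean squared norm at most $\E\chi_1$. Doob's inequality yields
\[
\E D\le8S\,\E\chi_1+2S^2\|\bar e\|^2=O(S^{3/2}).
\]

It remains to show that $\ell=o_P(\sqrt S)$. Given $\epsilon>0$, choose a finite-dimensional $\cH$, not depending on $S$, with $\E\dist^2(x_1-1,\cH)\le\epsilon$. The function $z_j$ is the centred version of $x_j-e_j$ multiplied by $L_j/(B_jL_j^\circ)^{1/2}$. If $\chi_j\le\sqrt S$, then by \eqref{eq:cap} the square of this multiplier is at most $2/\sqrt S$. Otherwise we use $\|z_j\|\le1$. Hence
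\[
\E\sum_j\dist^2(z_j,\cH)\le S\Pr(\chi_1>\sqrt S)+4\sqrt S(\epsilon+\epsilon_S)=\{4\epsilon+o(1)\}\sqrt S .
\]
Since $\epsilon$ is arbitrary, Lemma~\ref{lem:width} and the bound on $\Lambda$ give $\ell=o_P(\sqrt S)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
(i) We have $\Lambda,\bar\Lambda\le3S$. Lemma~\ref{lem:width} with $r=r_S$ gives $\ell\le Cr_S\log(3S)$. If $\rho(r)=r^{1-\beta}$, the same lemma gives $r\lambda_{2r}\le Sr^{1-\beta}$. Together with $\lambda_1\le S$, this implies $\lambda_i\le S(3/i)^\beta$ for all $i$, so
\[
\ell\le\log(9S)+\int_0^\infty\log\{1+S(3/s)^\beta\}\,ds\le C_\beta S^{1/\beta}.
\]
Tune with these bounds, and apply Theorem~\ref{thm:spec}(i) with $g=\pi$ a point mass, $\kappa=1$ and $M=\lceil2/\varepsilon^2\rceil$.

(ii) Put $r=r_S\le S$, $\eta^2=r/(8S)$ and $J=S^2$. Let $\alpha$ be uniform on $\{1,\dots,r\}$. An observation is a pair $(k,e)\in\{1,\dots,J\}\times\{-1,1\}$. For a table of signs $\xi_{k\alpha}$, define
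\[
p(k,e\mid\alpha)=\frac{1+\eta e\xi_{k\alpha}}{2J},\qquad B_j=\frac{1+\eta}{2J}.
\]
Since $\eta<1/2$, we have $B_j\le3L_j$ and $\|z_j\|^2\le\eta^2/(1-\eta^2)\le r/(2S)$. For $1\le r'<r$, the definition of $r_S$ gives $\rho(r')>(r-1)/S\ge r/(2S)$. Also $L^2(\mu)$ has dimension $r$. Every table therefore defines a model in $\mathcal M(\rho)$.

Draw the table uniformly, and then draw the data $y_j=(k_j,e_j)$. The $k_j$ are independent and uniform, so they are distinct with probability at least $1/2$. Fix such data. The posterior law of the table has density
\[
Q=\prod_{j=1}^S\Bigl(1+\frac\eta r\sum_{\alpha=1}^re_j\xi_{k_j\alpha}\Bigr)=(2J)^Sp(y)
\]
with respect to the uniform law, whose expectation we write $\E_0$. With $\wh Q=(2J)^S\wh p(y)$, the posterior expected relative error equals $\E_0|\wh Q-Q|$.

Each evaluation reveals at most one sign. Let $\mathcal E$ be the event that the algorithm makes at most $Sr/2$ evaluations. Under the uniform law, condition on the algorithm's random numbers and on a transcript in $\mathcal E$. The unseen signs remain independent and uniform. So the ratio of $Q$ to its conditional mean is $Y=\prod_j(1+\epsilon_j)$, where the $\epsilon_j$ are independent scaled sums of symmetric signs.

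If row $k_j$ has $l_j$ unseen signs, then $\V(\epsilon_j)=\eta^2l_j/(rc_j)^2$ for some $c_j\in[1/2,3/2]$. As $Sr/2\le\sum_jl_j\le Sr$, these variances sum to a number in $[1/36,1/2]$. Hence $\V(Y)\ge1/36$. Using $\E\epsilon_j^4\le3\V(\epsilon_j)^2$, we also get $\E Y^4\le e^{9/2}$. For an independent copy $Y'$ and any number $a$, H\"older's inequality gives
\[
\E|Y-a|\ge\tfrac12\E|Y-Y'|\ge\frac{\{\E(Y-Y')^2\}^{3/2}}{2\{\E(Y-Y')^4\}^{1/2}}\ge c .
\]
Thus $\E_0|\wh Q-Q|\ge c\,\E_0(Q1_{\mathcal E})=c\Pr(\mathcal E\mid y)$. By Markov's inequality, $\Pr(\mathcal E)\ge3/4$. The expected relative error, averaged over tables, is therefore at least $c/4$. For the last assertion, note that $r_S=\lceil S^{1/\beta}\rceil$.

(iii) Let $\alpha=(\alpha_1,\dots,\alpha_r)$ be uniform on $\{1,\dots,J\}^r$. Responses are binary, and all observed responses equal one. Form $r$ groups of $m$ subjects. In group $k$, the probability of a one is $w_j=1/2+\xi_k(\alpha_k)/4$, where $\xi_k$ is a table of signs. For any remaining subjects it is $1/2$. Take $B_j=3/4$. Then $\tau=0$, $\Lambda\le3S$ and $\operatorname{rank}G\le r$. Since $\gamma_j\le1$ and the groups use independent coordinates, $D\le rm^2$.

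Consider two hypotheses, under which the signs are independent with mean $0$ and mean $8/(rm)\le1/2$ respectively. As $J\to\infty$, $2^Sp(y)$ tends in probability to $1$ under the first, and to $\{1+4/(rm)\}^{rm}\ge5$ under the second. The relative error exceeds $1/2$ with probability at most $1/4$. For large $J$, comparing $2^S\wh p(y)$ with $2$ thus gives a test with both error probabilities at most $1/3$. The Kullback--Leibler divergence between the two laws of the transcript is then at least $c$. By the chain rule, it is at most $C/(rm)^2$ times the expected number of evaluations under the first hypothesis.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rules}]
(i) We use the following fact \citep[Theorem~2.5 of the arXiv version]{Bansal2019}. If a subspace of $\mathbb R^k$ has dimension at least $k/2$, there is a nonzero positive semidefinite matrix $U$ with range in that subspace and $U\preceq3\diag(U)$.

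Put $a=1/(3\nu)$, and call a coordinate active if its weight lies in $(0,a)$. Stop when fewer than $2r+2$ coordinates are active. At most $3\nu$ weights are at least $a$, which gives the support bound.

While $k\ge2r+2$ coordinates are active, apply the fact to the vectors on those coordinates that are orthogonal to $1$ and to the $r$ given functions. Write $U=\sum_ld_ld_l'$ with nonzero $d_l$ in that subspace. Let $s_l^\pm>0$ be the largest step along $\pm d_l$ that keeps the active weights in $[0,a]$ and has $\ell_1$ length at most $1/\nu$. Choose $l$ with probability proportional to $1/(s_l^+s_l^-)$. Then move by $s_l^+d_l$ or $-s_l^-d_l$, with probabilities that make the mean zero.

The covariance of the move is a multiple of $U$. Each move either deactivates a coordinate or has length $1/\nu$. Since bounded martingales converge, the process stops almost surely. The first two conditions in \eqref{eq:bal} hold by construction. For the third, sum the covariance inequality over the remaining moves. A variable in $[0,a]$ has variance at most $a$ times its mean, and inactive coordinates do not move. Therefore
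\[
\V\{q(h)\mid\mathcal G_s\}\le3\sum_ih(u_i)^2\,\V(q_i\mid\mathcal G_s)\le3a\,q^{(s)}(h^2).
\]

(ii) Put $a=1/\{(r+2)d_P\nu\}$. Work down the tree, representing the current vector by weights on the nodes at one depth, each spread uniformly over its leaves in $I$. Passing to the next depth splits the weights in proportion to the numbers of leaves, and does not change the vector.

Call a node active if its weight lies in $(0,a)$. While at least $r+2$ nodes are active, select $r+2$ of them. Find a nonzero direction orthogonal to their node averages of $1$ and the $h_k$. Move forwards or backwards along it until a weight reaches $0$ or $a$, with probabilities that make the mean zero. The move has $\ell_1$ length at most $(r+2)a\le1/\nu$.

By Cauchy--Schwarz, the squared change in $q^{(s)}(h)$ is at most $r+2$ times the sum of the squared changes contributed by the individual nodes. The squared node average of $h$ is at most the node average of $h^2$. As in (i), the remaining moves at any one depth thus contribute at most $(r+2)a\,q^{(s)}(h^2)$ to the conditional variance. For later depths this uses the martingale property of $q^{(s)}(h^2)$. Summing over the depths proves \eqref{eq:bal}.

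Each depth ends with at most $1/a+r+1\le2/a$ nodes of positive weight. The next depth needs at most $4/a$ moves, each taking $O\{(r+2)^3\}$ operations.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mom}]
The argument follows the energy inequalities of \citet{Garsia1973}. Let $M_s=q^{(s)}(x)$, $\Delta_s=M_{s+1}-M_s$ and $e_s^*=\max_{l\le s}|M_l-\bar x|$. By \eqref{eq:bal},
\[
|\Delta_s|\le\delta,\qquad \E\Bigl(\sum_{l\ge s}\Delta_l^2\Bigm|\mathcal G_s\Bigr)\le\delta M_s .
\]
In particular $V\le\delta\bar x$. Write $m_k=\E|X-\bar x|^k$. For $k\in\{4,6\}$, put $A_s=(e_s^*)^{k-2}$. Taylor's theorem and the martingale property give $m_k\le C\,\E\sum_s(A_s+\delta^{k-2})\Delta_s^2$. The process $A_s$ is adapted and increases from zero, so
\[
\E\sum_sA_s\Delta_s^2=\E\sum_{s\ge1}(A_s-A_{s-1})\sum_{l\ge s}\Delta_l^2\le\delta\,\E\{A_\infty(\bar x+e_\infty^*)\}.
\]
Doob's inequality now gives $m_k\le C(\delta^{k-2}V+\delta\bar x\,m_{k-2}+\delta m_{k-1})$. Use $m_{k-1}\le(m_km_{k-2})^{1/2}$ and absorb $m_k/2$ into the left side. This yields
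\[
m_k\le C\{\delta^{k-2}V+\delta(\bar x+\delta)m_{k-2}\}.
\]
The cases $k=4$ and $k=6$ follow in turn, and $m_5\le(m_4m_6)^{1/2}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pool}]
Let $i_j$ be the index deleted by subject $j$. Since $\E q_i=1/P_j$, for $i\in I_j$ we have $\E(X_j1\{i_j=i\}\mid\F_{j-1})=x_j(u_i)/P_j$. Hence, for distinct $k_1,\dots,k_S$,
\[
\E\bigl(R\,1\{i_1=k_1,\dots,i_S=k_S\}\bigm|\F_0\bigr)=\prod_jx_j(u_{k_j})/P_j .
\]
This is the identity behind the estimator of \citet{Lee2019}. There are $\prod_jP_j$ such sequences, so $\E R=1$.

The variable $Z$ depends only on the pool and the deleted indices. By symmetry, $\E(Re^{11Z})$ equals the expectation of $e^{11Z}$ when $i_j=j$ and the $u_i$ are independent, with law $x_i\,d\mu$ for $i\le S$ and law $\mu$ for $i>S$. In that case
\[
Z=\sum_{i=1}^PH_{\min(i,S)}(u_i),\qquad H_k=\sum_{j\le k}\varphi_j/P_j .
\]
As $P_j\ge P/2$ and $|\varphi_j|\le K_j$, we have $|H_k|\le2\Lambda/P\le1/11$. Summation by parts gives $\|H_k\|\le2\sqrt{D_t}/P_k$, so $\|H_k\|^2\le16D_t/P^2$. Each $H_k$ has $\mu$-mean zero, and $e^s\le1+s+s^2$ for $|s|\le1$. Therefore
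\[
\log\E(Re^{11Z})\le11\sum_{i\le S}\langle\varphi_i,H_i\rangle+121\Bigl(\sum_{i\le S}K_i\|H_i\|^2+P\|H_S\|^2\Bigr).
\]
The second term is at most $CD_t/P$. For the first, $\varphi_i=P_i(H_i-H_{i-1})$ implies
\[
2\langle\varphi_i,H_i\rangle=P_i(\|H_i\|^2-\|H_{i-1}\|^2)+\|\varphi_i\|^2/P_i .
\]
Summing, and using $P_i-P_{i+1}=1$, we obtain
\[
2\sum_{i\le S}\langle\varphi_i,H_i\rangle\le P_S\|H_S\|^2+\sum_{i<S}\|H_i\|^2+\frac{2\Lambda}P\le\frac{16D_t+2\Lambda}{P}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
Step 3(a) uses new particles. The terms $h_j/b_j$ lie in $[0,1]$ and have mean $1/K_j$, so Wald's identity gives $\E n_j\le(n+1)K_j$. Their partial sums $\Sigma_k$ satisfy $\E2^{\Sigma_k}\le e^{k/K_j}$ and $\E2^{-\Sigma_k}\le e^{-k/(2K_j)}$. Markov's inequality at $k=\lfloor nK_j/2\rfloor$ and $k=\lfloor2nK_j\rfloor$ gives
\[
\Pr(\omega_j>2)\le(\sqrt e/2)^n,\qquad \Pr(\omega_j<1/2)\le\sqrt e\,(2/e)^n .
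\]
The sum is at most $3e^{-n/6}$.

To count the reference subjects, we compare adaptive selection with volume sampling, as in \citet{Deshpande2006}. Let $\wh z_j\in\mathbb R^P$ have entries $\varphi_j(u_i)/\sqrt{PK_j}$, and let $\wh G$ be the Gram matrix of these vectors. Let $d_j$ be the distance from $\wh z_j$ to the span of $\{\wh z_k:k\in A^\circ,\,k<j\}$. Put $V_j=\V(X_j\mid\F_{j-1},n_j)$.

The rule is exact for constants and the reference functions. We may therefore subtract any combination of them from $x_j$ before applying the variance bound in \eqref{eq:bal}. As $P_j\ge P/2$, this gives $V_j\le2K_jd_j^2/n_j=2\omega_jd_j^2/n$. By \eqref{eq:zeta}, the conditional mean of $\zeta_j$ is $2nV_j/\omega_j^2$, which is at most $8d_j^2$ for a regular subject. Thus $p_j\le8d_j^2$.

A Gram determinant is the product of the successive squared distances. Conditioning subject by subject, under either law,
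\[
\Pr(A^\circ=E\mid\F_0)\le8^{|E|}\det\wh G_E\qquad\text{for every }E\subseteq\{1,\dots,S\},
\]
where the subscript denotes a principal submatrix. Let $k=|E|$. By the Cauchy--Binet formula and independence of the $u_i$, $\E\det\wh G_E$ equals $\binom Pk k!/P^k$ times the Gram determinant of $(\varphi_j/\sqrt{K_j})_{j\in E}$. It is therefore at most $\det G_E$. Hence
\[
\E\,e^{|A^\circ|}\le\sum_E(8e)^{|E|}\det G_E=\det(I+8eG)\le\det(I+G)^{8e}\le e^{22\ell}.
\]
Finally, $1-(1-e^{-1})p_j\le e^{-p_j/2}$, so $\E\exp(\frac12\sum_jp_j-|A^\circ|)\le1$ under either law. The Cauchy--Schwarz inequality gives the last claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Omit the subscript $j$ where possible. If $\bar x=0$, the left side is zero. Otherwise it equals $\E(Q\mid\F_{j-1})$, where
\[
Q=e^{-4(\bar x-1)}\,\E(X^5\mid\F_{j-1},n_j)/\bar x .
\]
Taylor's theorem and Lemma~\ref{lem:mom}, with $\delta=K_j/n_j=\omega/n$, give
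\begin{equation}\label{eq:Q}
Q\le(\bar xe^{1-\bar x})^4+Ce^{-4\bar x}(\bar x+\delta)^3V/\bar x,\qquad V/\bar x\le\delta .
\end{equation}
The first term is at most $1$, and at most $1/2$ when $\bar x\notin[1/2,2]$. We distinguish three cases.

If $j$ is irregular, then $\delta\le\Lambda$ and $Q\le C\Lambda^4$. By Lemma~\ref{lem:count}, this case contributes at most $C\Lambda^4e^{-n/6}$. For large $C_1$ this is at most $1/(nS)$, because $S\le\Lambda$.

If $j$ is regular and $\bar x\notin[1/2,2]$, then $\delta\le2/n$, so $Q\le1/2+C/n\le1$.

If $j$ is regular and $\bar x\in[1/2,2]$, then \eqref{eq:Q} gives $Q\le1+CV$. Work conditionally on $\F_{j-1}$ and $n_j$. By \eqref{eq:zeta}, $\E\zeta\ge nV/2$. Lemma~\ref{lem:mom} gives $\E(X-\bar x)^4\le CV/n$, so $\E\zeta^2\le C_3\E\zeta$ for an absolute constant $C_3\ge1$. For $0<s\le1$ we have $\min(1,\zeta)\ge s\zeta-s^2\zeta^2$. Taking $s=1/(2C_3)$,
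\[
\E\min(1,\zeta)\ge\frac{\E\zeta}{4C_3}\ge\frac{nV}{8C_3}.
\]
Thus $Q-1$ is at most $C/n$ times the conditional probability that $j$ joins $A^\circ$. Averaging the three cases over $n_j$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:core}]
Put $\Xi=(1+C_2\sum_jp_j)/n$. Since $p_j$ is $\F_{j-1}$-measurable, Lemma~\ref{lem:step} gives $\wt\E(R^4e^{-4Z-\Xi})\le1$. By \eqref{eq:tilt} and H\"older's inequality,
\[
\E R^3=\wt\E(\bar RR^2)\le\{\wt\E(R^4e^{-4Z-\Xi})\}^{1/2}\{\wt\E(\bar R^4e^{8Z})\}^{1/4}\{\wt\E\,e^{2\Xi}\}^{1/4}.
\]
Because $\bar R\le e^Z$, the middle expectation is at most $\wt\E(\bar Re^{11Z})=\E(Re^{11Z})$, which Lemma~\ref{lem:pool} bounds. For $n\ge8C_2$, Lemma~\ref{lem:count} and Jensen's inequality bound the last expectation by $\exp\{(2+88C_2\ell)/n\}$. This proves the bound on $\E R^3$. As $\E R=1$, we also have $\E R^2\le(\E R^3)^{2/3}\le\E R^3$.

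The probability that some subject is irregular is at most $3Se^{-n/6}\le S^{-4}$. With Lemma~\ref{lem:count}, this shows that the final reference set satisfies $\E|A|\le C\ell$ and $\E|A|^4\le C\ell^4$.

With the rules of Lemma~\ref{lem:rules}(i), the number of evaluations is at most $\sum_j(10n_j+6|A|+6)+P|A|$. Its mean is at most $C(n\Lambda+P\ell)$.

For the rules of Lemma~\ref{lem:rules}(ii), use a tree of depth $\lceil\log_2P\rceil$. Building it takes $O(P)$ operations, as does adding a reference subject. Each deletion takes $O\{(|A|+1)\log P\}$. Since $n_j$ is independent of the earlier reference subjects, drawing and applying all the rules takes at most $Cn\Lambda\ell^4\log^2P$ operations in expectation.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:width}]
The first inequality is the Eckart--Young theorem. For the second, use $\lambda_i\le\operatorname{tr}G\le S$ when $i\le r$, and $\log(1+\lambda_i)\le\lambda_i$ when $i>r$.
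\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:max}]
Let $(\xi_j')$ be an independent copy. Put $D''=\max_k\|\sum_{j\le k}(\xi_j-\xi_j')\|^2$ and $\Gamma''=\sum_j\|\xi_j-\xi_j'\|^2$. Then $\sqrt{D'}\le\E(\sqrt{D''}\mid\xi)$ and $\Gamma=\E(\Gamma''\mid\xi)$. By Cauchy--Schwarz, $D'/\Gamma\le\E(D''/\Gamma''\mid\xi)$.

By \citet[Theorem~3.5]{Pinelis1994}, a Hilbert space martingale started at zero, with increments bounded by constants $c_j$, reaches norm $a$ with probability at most $2\exp\{-a^2/(2\sum_jc_j^2)\}$. The differences $\xi_j-\xi_j'$ are independent and symmetric. Multiplying them by independent random signs and conditioning on the differences gives $\Pr(D''/\Gamma''\ge s)\le2e^{-s/2}$. Hence $\E\exp\{D''/(4\Gamma'')\}\le3$, and Jensen's inequality completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Bansal(2019)]{Bansal2019}
Bansal, N. (2019). On a generalization of iterated and randomized rounding. In \emph{Proceedings of the 51st ACM Symposium on Theory of Computing}. arXiv:1811.01597.

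\bibitem[Bentkus and G\"otze(1996)]{Bentkus1996}
Bentkus, V. and G\"otze, F. (1996). The Berry--Esseen bound for Student's statistic. \emph{Annals of Probability}, 24:491--503.

\bibitem[Boyaval and Leli\`evre(2010)]{Boyaval2010}
Boyaval, S. and Leli\`evre, T. (2010). A variance reduction method for parametrized stochastic differential equations using the reduced basis paradigm. \emph{Communications in Mathematical Sciences}, 8:735--762.

\bibitem[Carrell et~al.(2025)]{Carrell2025}
Carrell, A.~M., Gong, A., Shetty, A., Dwivedi, R., and Mackey, L. (2025). Low-rank thinning. In \emph{International Conference on Machine Learning}. arXiv:2502.12063.

\bibitem[Chopin and Gerber(2024)]{Chopin2024}
Chopin, N. and Gerber, M. (2024). Higher-order Monte Carlo through cubic stratification. \emph{SIAM Journal on Numerical Analysis}, 62:229--247.

\bibitem[Dagum et~al.(2000)]{Dagum2000}
Dagum, P., Karp, R., Luby, M., and Ross, S. (2000). An optimal algorithm for Monte Carlo estimation. \emph{SIAM Journal on Computing}, 29:1484--1496.

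\bibitem[Deligiannidis et~al.(2018)]{Deligiannidis2018}
Deligiannidis, G., Doucet, A., and Pitt, M.~K. (2018). The correlated pseudomarginal method. \emph{Journal of the Royal Statistical Society, Series B}, 80:839--870.

\bibitem[Deshpande and Vempala(2006)]{Deshpande2006}
Deshpande, A. and Vempala, S. (2006). Adaptive sampling and fast low-rank matrix approximation. In \emph{APPROX--RANDOM 2006}.

\bibitem[Deville and Till\'e(2004)]{Deville2004}
Deville, J.-C. and Till\'e, Y. (2004). Efficient balanced sampling: the cube method. \emph{Biometrika}, 91:893--912.

\bibitem[Garsia(1973)]{Garsia1973}
Garsia, A.~M. (1973). \emph{Martingale Inequalities: Seminar Notes on Recent Progress}. Benjamin.

\bibitem[Krishnamurthy and Singh(2013)]{Krishnamurthy2013}
Krishnamurthy, A. and Singh, A. (2013). Low-rank matrix and tensor completion via adaptive sampling. In \emph{Advances in Neural Information Processing Systems 26}.

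\bibitem[Kuntz et~al.(2022)]{Kuntz2022}
Kuntz, J., Crucinio, F.~R., and Johansen, A.~M. (2022). Product-form estimators: exploiting independence to scale up Monte Carlo. \emph{Statistics and Computing}, 32:12.

\bibitem[Kuznetsov(1996)]{Kuznetsov1996}
Kuznetsov, N.~Y. (1996). Computing the permanent by importance sampling method. \emph{Cybernetics and Systems Analysis}, 32:749--755.

\bibitem[Lee et~al.(2019)]{Lee2019}
Lee, A., Tiberi, S., and Zanella, G. (2019). Unbiased approximations of products of expectations. \emph{Biometrika}, 106:708--715. arXiv:1709.01002.

\bibitem[Lee(1992)]{Lee1992}
Lee, L.-F. (1992). On efficiency of methods of simulated moments and maximum simulated likelihood estimation of discrete response models. \emph{Econometric Theory}, 8:518--552.

\bibitem[Litterer and Lyons(2012)]{Litterer2012}
Litterer, C. and Lyons, T. (2012). High order recombination and an application to cubature on Wiener space. \emph{Annals of Applied Probability}, 22:1301--1327.

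\bibitem[Novak(1988)]{Novak1988}
Novak, E. (1988). \emph{Deterministic and Stochastic Error Bounds in Numerical Analysis}. Lecture Notes in Mathematics 1349. Springer.

\bibitem[Owen(1997)]{Owen1997}
Owen, A.~B. (1997). Monte Carlo variance of scrambled net quadrature. \emph{SIAM Journal on Numerical Analysis}, 34:1884--1910.

\bibitem[Panchenko(2003)]{Panchenko2003}
Panchenko, D. (2003). Symmetrization approach to concentration inequalities for empirical processes. \emph{Annals of Probability}, 31:2068--2081.

\bibitem[Pinelis(1994)]{Pinelis1994}
Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. \emph{Annals of Probability}, 22:1679--1706.

\bibitem[Srinivas et~al.(2010)]{Srinivas2010}
Srinivas, N., Krause, A., Kakade, S., and Seeger, M. (2010). Gaussian process optimization in the bandit setting: no regret and experimental design. In \emph{International Conference on Machine Learning}.

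\bibitem[Tran et~al.(2013)]{Tran2013}
Tran, M.-N., Scharth, M., Pitt, M.~K., and Kohn, R. (2013). Importance sampling squared for Bayesian inference in latent variable models. arXiv:1309.3339.

\bibitem[Tran et~al.(2019)]{Tran2019}
Tran, M.-N., Scharth, M., Gunawan, D., Kohn, R., Brown, S.~D., and Hawkins, G.~E. (2019). Robustly estimating the marginal likelihood for cognitive models via importance sampling. arXiv preprint, June 2019.

\end{thebibliography}

\end{document}
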